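\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\nm}[1]{\|#1\|_{(m)}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How close is the resistance barycenter of a sample of networks\\ to the mean adjacency matrix?}
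\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fr\'echet mean (or barycenter) of a sample of networks is a useful summary only if it keeps the structure of the sample. Meyer (2024) argued that, for the effective resistance distance, the mean of a sample from a balanced two-community blockmodel tends to the matrix of edge probabilities. His argument gives no rate. It also treats an average of resistance matrices as the resistance matrix of a network, which it need not be.

We analyse the actual minimizer of the Fr\'echet function over all networks with nonnegative weights. We allow every sample size, and every inhomogeneous random network with a spectral gap, edge probabilities at most a constant times their average, and expected degrees at least $C\log n$. With high probability the mean exists, is unique, and is close to the sample mean adjacency matrix at every vertex. The error bounds are explicit, and they are attained up to constants for samples of size two.

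It follows that the mean preserves all the cuts of the model, whatever the sample size. On the other hand, it converges to the matrix of edge probabilities in relative Frobenius norm if and only if the sample size times the edge density tends to infinity.

\medskip\noindent Keywords: Fr\'echet mean; effective resistance; inhomogeneous random networks.
\end{abstract}

\section{Introduction}

Regression, clustering and change point detection for network-valued data all call for an average of several networks. The usual choice is the Fr\'echet mean, which minimizes the mean squared distance to the sample. Whether this network resembles the sample depends on the distance.

Meyer \cite{meyer24} studied this question for the stochastic blockmodel with two communities of equal size. For the Hamming distance he showed that the mean follows the majority rule, and so erases sparse networks. For the resistance distance of \cite{monnig}, his Theorem~2 asserts that the mean equals the matrix $P$ of edge probabilities, with high probability, as the number $n$ of vertices grows. Since $P$ is not binary, this is a statement about weighted networks.

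That theorem does not specify a norm, a rate, or the role of the sample size $N$, and its proof leaves two difficulties open. First, \cite[Lemma~5]{meyer24} minimizes over the resistances as if they were free variables. The resulting matrix may not come from any network (Remark~\ref{rem:paths}). Second, for fixed edge probabilities, \cite[Lemma~6]{meyer24} estimates the resistances with an error $o_P(1/n)$, whereas the communities only affect them at order $1/n^2$. The estimate therefore cannot be inverted to identify the network.

In this paper we resolve both difficulties, for a much larger class of models, and we determine in which sense the mean converges to $P$.

\subsection{Relation to existing work}

We know of no earlier existence, uniqueness or error theorem for the resistance barycenter that takes the nonnegativity of the weights into account. Three lines of work are close to ours.

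\medskip
{\bfseries Fr\'echet means for other distances.} The Hamming mean of inhomogeneous random networks is computed in \cite{meyer22}. Means for spectral pseudo-distances are studied in \cite{ferguson,meyer25}. Feng, Tang and Hu \cite{feng} show that the unweighted population means of an Erd\H{o}s--R\'enyi network, for the Frobenius distance between Laplacians, are nearly regular.

\medskip
{\bfseries Fitting a network to resistances.} Our minimization is an instance of the least squares problem of Hoskins, Musco, Musco and Tsourakakis \cite{hoskins}. They point out that it is not convex, compute its gradient and Hessian, and study it numerically on noisy data. Theorem~\ref{thm:stab} gives a guarantee for its global minimizer.

\medskip
{\bfseries Inverses of random Laplacians.} In a well connected random network, the resistance between two vertices is close to the sum of their reciprocal degrees \cite{luxburg,sylvester}. Boumal and Cheng \cite{boumal} expand the trace of the pseudoinverse of an Erd\H{o}s--R\'enyi Laplacian. Mercado, Tudisco and Hein \cite{mercado} prove concentration, in operator norm, for matrix power means of Laplacians. These include the harmonic mean, which is the type of matrix one gets here by dropping the sign constraints on the weights.

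\subsection{Content of the paper: main contributions}

{\noindent\bfseries The mean is close to the sample mean adjacency matrix at every vertex.} Let $d\ge C\log n$ be the order of the expected degrees. Theorem~\ref{thm:main} shows that the mean is unique. It also shows that each row of the mean is within Euclidean distance $C(\sqrt{\log n/N}+\log n/\sqrt n)$ of the same row of the sample mean adjacency matrix. The communities may be unequal in size and arbitrary in number, and the model need not have blocks at all. Theorem~\ref{thm:sharp} gives lower bounds.

\medskip
{\noindent\bfseries The least squares fit is stable.} The proof rests on a deterministic result, Theorem~\ref{thm:stab}. Near a well connected network, the global minimizer obeys a Lipschitz bound in a norm that controls every row, with a constant that does not depend on $n$.

\medskip
{\noindent\bfseries Cuts are always recovered, but weights need many samples.} For every $N$, the Laplacian of the mean approximates that of $P$ within a factor $1\pm C\sqrt{\log n/d}$. Convergence to $P$ in relative Frobenius norm holds exactly when $Nd/n\to\infty$ (Corollary~\ref{cor:frob}).

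\subsection{Outline of the paper}

Section~\ref{sec:model} describes the model, the distance and the norm that we use. Section~\ref{sec:results} states the results and gives the main steps of the proofs. Section~\ref{sec:discussion} comments on their scope. The longer estimates are proved in Section~\ref{sec:proofs}.

\section{Network ensemble and distance}\label{sec:model}

For a matrix $M$, we write $M_i$ for its $i$th column, $|M|$ for its entrywise absolute value, $\|M\|$ for its operator norm and $\|M\|_F$ for its Frobenius norm. We set $J=\one\one^T$ and $\Pi=I-J/n$. The entrywise product of vectors is denoted by $\circ$. For symmetric $M$ we put $L_M=\diag(M\one)-M$, and $\lambda_2(L_M)$ is the second smallest eigenvalue of $L_M$.

\subsection{The network ensemble}

Let $n\ge2$, and let $P=(p_{ij})$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. In the model $\cG(n,P)$, the entries $a_{ij}$, $i<j$, of the adjacency matrix $A$ are independent Bernoulli variables with means $p_{ij}$. We assume that, for some $d>0$ and $\kappa\ge2$,
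\begin{equation}\label{eq:model}
\lambda_2(L_P)\ge d,\qquad \max_{i,j}p_{ij}\le \kappa d/n .
\end{equation}
Then $d\le n$, and the expected degrees lie in $[d/2,\kappa d]$. We put
\[
\sigma=\sqrt{(\log n)/d}.
\]
If all the edge probabilities lie in an interval $[q,p]$, then \eqref{eq:model} holds with $d=nq$ and $\kappa=\max(2,p/q)$. This covers the model of \cite{meyer24}, where the probability is $p$ inside each of two equal communities and $q$ between them. Condition \eqref{eq:model} also allows zero entries.

The letters $C$ and $c$ denote positive quantities that may change from line to line. Both $C$ and $1/c$ are always bounded by $\kappa^{b}$ for an absolute constant $b$. In particular $\kappa$ may grow with $n$. For a vector, $O(x)$ means that the Euclidean norm is at most $Cx$.

Resistances are finite only on connected networks. Our sample $A^{(1)},\dots,A^{(N)}$ therefore consists of independent draws from $\cG(n,P)$, each conditioned to be connected. Under our hypotheses a draw is disconnected with probability at most $n^{-30}$. We write $\hP=N^{-1}\sum_kA^{(k)}$.

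\subsection{The resistance distance between networks}

Let $\cW$ be the set of connected weighted networks on $\{1,\dots,n\}$, identified with their symmetric nonnegative weight matrices with zero diagonal. Let $\cH$ be the space of symmetric matrices $M$ with $M\one=0$. For $W\in\cW$ we write $X_W=L_W^\dagger\in\cH$ for the pseudoinverse of the Laplacian. Put
\[
\cR(M)_{ij}=M_{ii}+M_{jj}-2M_{ij},\qquad \Phi(M)=\sum_{i<j}\cR(M)_{ij}^2 .
\]
The matrix of effective resistances of $W$ is $\cR(X_W)$.

\begin{definition}[\cite{monnig}]
The squared resistance distance between $W,W'\in\cW$ is $\Phi(X_W-X_{W'})$.
\end{definition}

Expanding the squares gives, for $M\in\cH$,
\begin{equation}\label{eq:Phi}
\Phi(M)=n\sum_iM_{ii}^2+(\tr M)^2+2\|M\|_F^2 .
\end{equation}
In particular $\cR$ is injective on $\cH$.

\subsection{A norm that controls every vertex}

For an $n\times n$ matrix $M$, let $\nu(M)$ be the largest Euclidean norm of a row or column of $M$ with its diagonal entry deleted. Thus $\nu(M)\le\|M\|$. We also have $\nu(M)=\max_i\|Me_ie_i^T-e_ie_i^TM\|$, so the product rule for commutators gives
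\begin{equation}\label{eq:leibniz}
\nu(MM')\le\nu(M)\|M'\|+\|M\|\nu(M'),\qquad \nu(M^{-1})\le\|M^{-1}\|^2\nu(M).
\end{equation}
For a real number $1\le m\le n$ we define
\[
\nm{M}=\|M\|+\sqrt m\,\nu(M).
\]
By \eqref{eq:leibniz} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:algebra}
\nm{MM'}\le\nm{M}\nm{M'},\qquad |(MM')_{ii}-M_{ii}M'_{ii}|\le\nm{M}\nm{M'}/m .
\end{equation}
If $L\in\cH$ and $L\succeq c\Pi$, then $L^\dagger=(L+J/n)^{-1}-J/n$, and hence
\begin{equation}\label{eq:inverse}
\nu(L^\dagger)\le C\big(\nu(L)+n^{-1/2}\big).
\end{equation}

\section{Main results}\label{sec:results}

\subsection{The sample Fr\'echet mean}

\begin{definition}
A sample Fr\'echet mean is a network $\hmu\in\cW$ that minimizes $N^{-1}\sum_k\Phi(X_W-X_{A^{(k)}})$ over $W\in\cW$.
\end{definition}

Since $\Phi$ is a quadratic form, it is equivalent to minimize
\begin{equation}\label{eq:projection}
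\Phi(X_W-\overline X),\qquad\text{where}\quad \overline X=\frac1N\sum_{k=1}^NX_{A^{(k)}} .
\end{equation}
The set $\{X_W:W\in\cW\}$ is not closed, and in general it is not convex. Both existence and uniqueness thus need a proof.

\begin{remark}\label{rem:paths}
Take the two paths $1,2,3,4$ and $1,3,2,4$. Their mean resistance is $3$ for the pair $\{1,4\}$, $1$ for the pair $\{2,3\}$, and $3/2$ for the other pairs. The only weights with these resistances are $-1/6$ on $\{1,4\}$ and $1/2$ on all other pairs. So no network has the mean resistances.
\end{remark}

\subsection{The sample Fr\'echet mean of $\cG(n,P)$ for the resistance distance}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and $d\ge C\log n$. For every $N\ge1$, with probability at least $1-n^{-2}$, the sample Fr\'echet mean $\hmu$ exists, is unique, and satisfies
\begin{align}
\max_i\|\hmu_i-\hP_i\|_2&\le C\Big(\sqrt{\frac{\log n}{N}}+\frac{\log n}{\sqrt n}\Big),\label{eq:l2}\\
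\max_i\|\hmu_i-\hP_i\|_1&\le C\Big(\sqrt{\min(d,n/N)\log n}+\log n\Big),\label{eq:l1}
\end{align}
and
\begin{equation}\label{eq:spectral}
(1-C\sigma)L_P\preceq L_{\hmu}\preceq(1+C\sigma)L_P .
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{eq:spectral}, every cut, degree and Laplacian eigenvalue of $\hmu$ is within a factor $1\pm C\sigma$ of the same quantity for $P$. Since $C$ is polynomial in $\kappa$, the theorem allows $p/q$ in a blockmodel to grow like a small power of $nq/\log n$.
\end{remark}

The proof has a deterministic part and a probabilistic part. The first concerns networks whose degrees have been scaled to order one. The parameter $m$ plays the role of the number of neighbours of a vertex.

\begin{definition}\label{def:adm}
Let $K\ge2$, $0<\omega<1$ and $\omega^{-4}\le m\le n$. A network $B\in\cW$ is $(K,m,\omega)$-admissible if
\begin{enumerate}
\item[(B1)] $\lambda_2(L_B)\ge1/K$ and $\nm{L_B}\le K$;
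\item[(B2)] $\|Bv\|_2\le\omega\|v\|_2+K\|v\|_1/\sqrt n$ for every vector $v$;
\item[(B3)] either $m=n$, or every nonzero entry of $B$ is at least $1/(Km)$.
\end{enumerate}
\end{definition}

In statements about admissible networks, $K$ replaces $\kappa$ in our convention on constants.

\begin{theorem}\label{thm:stab}
There is an absolute constant $b_0$ such that the following holds for $K\ge2$ and $\omega=K^{-b_0}$. Let $B$ be $(K,m,\omega)$-admissible, and let $Y\in\cH$ satisfy $\gamma:=\nm{Y-X_B}\le\omega^9$. Then $\Phi(X_W-Y)$ has a unique minimizer $W\in\cW$, and
\[
\max_i\big(\sqrt m\,\|W_i-B_i\|_2+\|W_i-B_i\|_1\big)\le C\gamma .
\]
\end{theorem}

We prove this in Section~\ref{sec:stab}. The probabilistic part is the next lemma, which is proved in Section~\ref{sec:random}.

\begin{lemma}\label{lem:random}
Assume \eqref{eq:model} and $d\ge C\log n$. Put $m=\min(Nd,n)$, $B=\hP/d$ and $Y=d\overline X$. With probability at least $1-n^{-2}$,
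\begin{equation}\label{eq:Phat}
\|\hP-P\|\le C\sqrt d,\qquad \|L_{\hP}-L_P\|\le C\sigma d,\qquad \nu(\hP-P)\le C\sqrt{d/N}+n^{-10},
\end{equation}
and
\begin{equation}\label{eq:gamma}
\nm{Y-X_B}\le C\Big(\sigma\sqrt{\frac m{Nd}}+\sigma^2\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:random}. We have $\nu(P/d)\le\kappa/\sqrt n$ and $\|Pv\|_2/d\le\kappa\|v\|_1/\sqrt n$. So \eqref{eq:Phat} gives (B1) for some $K$ with $\kappa\le K\le C$, and gives (B2) as soon as $C/\sqrt d\le\omega$. Property (B3) holds because the entries of $B$ are integer multiples of $1/(Nd)$. Moreover $m\ge d$, and $\gamma\le C\sigma$ by \eqref{eq:gamma}. All the hypotheses of Theorem~\ref{thm:stab} therefore hold when $d\ge C\log n$.

By scaling, $W$ minimizes $\Phi(X_W-Y)$ if and only if $dW$ minimizes \eqref{eq:projection}. Hence $\hmu$ exists and is unique. The left sides of \eqref{eq:l2} and \eqref{eq:l1} are at most $Cd\gamma/\sqrt m$ and $Cd\gamma$. Inserting \eqref{eq:gamma}, and using $\log n/\sqrt{Nd}\le\sqrt{\log n/N}$, gives both bounds.

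Finally $\|L_{\hmu}-L_{\hP}\|\le2\max_i\|\hmu_i-\hP_i\|_1\le C\sigma d$. Together with \eqref{eq:Phat} and $L_P\succeq d\Pi$, this gives \eqref{eq:spectral}.
\end{proof}

\subsection{Stability of the least squares fit}\label{sec:stab}

We prove Theorem~\ref{thm:stab} by moving the target from $X_B$ to $Y$ along a segment. Lemma~\ref{lem:global} shows that the minimizer cannot jump, and Lemma~\ref{lem:local} shows that it cannot drift far from $B$. Both use the following operation, which is an instance of Kron reduction.

\begin{lemma}\label{lem:pendant}
Let $W\in\cW$ and $r\in[0,\infty)^n$. There is $W'\in\cW$ with $X_{W'}=X_W+\Pi\diag(r)\Pi$. The degree of $i$ in $W'$ is at most $1/r_i$ if $r_i>0$, and at most its degree in $W$ if $r_i=0$.
\end{lemma}

\begin{proof}
For each $i$ with $r_i>0$, attach a new vertex to $i$ by a resistor $r_i$, and move the label $i$ to the new vertex. The resistance between the labels $i\ne j$ increases by $r_i+r_j=\cR(\Pi\diag(r)\Pi)_{ij}$. Now take the Schur complement of the Laplacian onto the labelled vertices. It is the Laplacian of a connected network with the same resistances between these vertices \cite{dorfler}. Taking a Schur complement does not increase the diagonal entries, and $\cR$ is injective on $\cH$.
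\end{proof}

We next derive the first order conditions; the gradient also appears in \cite{hoskins}. Given $Y\in\cH$ and $W\in\cW$, write
\begin{equation}\label{eq:notation}
\begin{gathered}
X=X_W,\qquad \Delta=X-Y,\qquad \rho_i=n\Delta_{ii}+\tr\Delta,\\
G=\diag(\rho)+2\Delta,\qquad Z=XGX,\qquad \zeta_i=Z_{ii},\qquad s=-\frac1n\tr Z .
\end{gathered}
\end{equation}
By \eqref{eq:Phi}, for every $M\in\cH$,
\begin{equation}\label{eq:expand}
\Phi(\Delta+M)=\Phi(\Delta)+2\tr(GM)+\Phi(M).
\end{equation}

\begin{lemma}\label{lem:kkt}
If $W$ minimizes $\Phi(X_W-Y)$ over $\cW$, then
\begin{equation}\label{eq:kkt}
Z_{ij}\ge\tfrac12(\zeta_i+\zeta_j)\quad\text{for all }i,j,\quad\text{with equality if }W_{ij}>0 .
\end{equation}
Moreover $s\ge0$, and $\zeta_i\le s$ and $\rho_i\ge0$ for every $i$.
\end{lemma}

\begin{proof}
The derivative of $X_W$ with respect to the weight of $\{i,j\}$ is $-X(e_i-e_j)(e_i-e_j)^TX$. By \eqref{eq:expand}, the derivative of the objective is $-2\cR(Z)_{ij}$, which gives \eqref{eq:kkt}. Summing \eqref{eq:kkt} over $j$, and using $Z\one=0$, gives $\zeta_i\le s$. Averaging over $i$ gives $-s\le s$.

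Finally, apply Lemma~\ref{lem:pendant} with $r=te_i$, $t\ge0$. The derivative of the objective at $t=0$ is $2\sum_j\cR(\Delta)_{ij}=2\rho_i$, and it must be nonnegative.
\end{proof}

The next lemma says that a stationary point with a small residual is the global minimizer. It is in the spirit of Federer's results on sets of positive reach \cite{federer}. Here the residual only has to be small in operator norm.

\begin{lemma}\label{lem:global}
Suppose that $W\in\cW$ satisfies \eqref{eq:kkt}, $\|L_W\|\le\Lambda$ and $\|G\|\le1/(500\Lambda)$. Then, for every $W'\in\cW$,
\[
\Phi(X_{W'}-Y)\ge\Phi(X_W-Y)+\|X_{W'}-X_W\|_F^2 .
\]
\end{lemma}

\begin{proof}
Put $X'=X_{W'}$ and $\phi=\|X'-X\|_F$. Let $T$ be the set of vertices whose degree in $W'$ exceeds $4\Lambda$. Normalize the principal submatrix of $L_{W'}$ on $T$ symmetrically so that its diagonal entries equal one. The result has trace $|T|$ and spectrum in $[0,2]$, so at least $|T|/3$ of its eigenvalues are at least $1/2$. By the min-max principle, at least $|T|/3$ eigenvalues of $L_{W'}$ are at least $2\Lambda$. Each corresponding unit eigenvector $v$ satisfies $v^T(X-X')v\ge1/(2\Lambda)$. Therefore $|T|\le12\Lambda^2\phi^2$.

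Apply Lemma~\ref{lem:pendant} to $W'$ with $r=\one_T/\Lambda$. We obtain a network $W''$, with Laplacian $L''$ and pseudoinverse $X''$, such that
\[
\|L''\|\le8\Lambda,\qquad \|X''-X\|_F\le5\phi,\qquad |\tr(G(X''-X'))|\le12\Lambda\|G\|\phi^2 .
\]
We have the identity
\[
X''-X=-X(L''-L_W)X+(X''-X)L''(X''-X).
\]
The trace of $G$ against the first term is $-\sum_{i<j}(W''_{ij}-W_{ij})\cR(Z)_{ij}$, which is nonnegative by \eqref{eq:kkt}. The trace against the second term is at least $-200\Lambda\|G\|\phi^2$. Hence $2\tr(G(X'-X))\ge-424\Lambda\|G\|\phi^2\ge-\phi^2$. We conclude by \eqref{eq:expand}, since $\Phi(X'-X)\ge2\phi^2$.
\end{proof}

\begin{lemma}\label{lem:local}
There are $c$ and $C$, depending only on $K$, such that the following holds for $\omega\le c$. Let $B$ be $(K,m,\omega)$-admissible, let $Y\in\cH$, and let $W$ minimize $\Phi(X_W-Y)$ over $\cW$. Put $u=\nm{L_W-L_B}$ and $\gamma=\nm{Y-X_B}$. If $u\le\omega^4$ and $\gamma\le\omega^4$, then
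\[
\|G\|\le C(u+\gamma)\qquad\text{and}\qquad u\le\omega^{-4}\gamma .
\]
\end{lemma}

We prove this lemma in Section~\ref{sec:local}. We also need to pass from Euclidean bounds to $\ell_1$ bounds. By (B1) and (B3), each $B_i$ has at most $K^2m$ nonzero entries. If $W\in\cW$ and $V=W-B$, then $V_i$ can be negative only on these entries. Thus
\begin{equation}\label{eq:l1l2}
\|V_i\|_1\le|(V\one)_i|+2K\sqrt m\,\|V_i\|_2\le2K\nm{L_V}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Put $Y_t=X_B+t(Y-X_B)$, and let $\mathcal N=\{W\in\cW:\nm{L_W-L_B}\le\omega^5\}$. This set is compact, because $\lambda_2(L_W)\ge1/(2K)$ on it. Let $\mathcal I$ be the set of $t\in[0,1]$ for which $\Phi(X_W-Y_t)$ has a global minimizer in $\mathcal N$. Then $0\in\mathcal I$, and $\mathcal I$ is closed.

Let $t\in\mathcal I$, with minimizer $W_t\in\mathcal N$. We have $\|L_{W_t}\|\le2K$, and $\|G\|\le C\omega^5$ by Lemma~\ref{lem:local}. If $b_0$ is large enough, Lemma~\ref{lem:global} applies, so $W_t$ is the only minimizer. Since $\Phi$ is quadratic, that lemma also gives
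\[
\Phi(X_W-Y_{t'})-\Phi(X_{W_t}-Y_{t'})\ge\|X_W-X_{W_t}\|_F^2-a|t-t'|\,\|X_W-X_{W_t}\|_F
\]
for a finite number $a$ that does not depend on $W$ or $t'$.

For the target $Y_{t'}$ it is thus enough to minimize over the networks with $\|X_W-X_{W_t}\|_F\le a|t-t'|$. When $t'$ is near $t$ these form a compact set, which shrinks to $W_t$ as $t'\to t$. So for $t'$ near $t$ a global minimizer exists, and it has $u\le\omega^4$. Lemma~\ref{lem:local} improves this to $u\le\omega^{-4}\gamma\le\omega^5$. Hence $\mathcal I$ is open in $[0,1]$, and $\mathcal I=[0,1]$.

At $t=1$ we obtain a unique minimizer, with $u\le\omega^{-4}\gamma$. The stated bound follows from \eqref{eq:l1l2}.
\end{proof}

\subsection{The topology of the sample Fr\'echet mean}

In a blockmodel, the mean assigns to every vertex the correct total weight toward every community.

\begin{corollary}\label{cor:blocks}
Under the hypotheses of Theorem~\ref{thm:main}, fix a partition of the vertices. With probability at least $1-2n^{-2}$, for every vertex $i$ and every part $T$,
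\begin{equation}\label{eq:vertexblock}
\Big|\sum_{j\in T}(\hmu_{ij}-p_{ij})\Big|\le C\sqrt{d\log n}.
\end{equation}
In the balanced two-community model with $n(p-q)\ge C\sqrt{np\log n}$, the planted partition is, with the same probability, the unique minimum bisection of $\hmu$.
\end{corollary}

\begin{proof}
With $\hP$ in place of $\hmu$, the bound \eqref{eq:vertexblock} follows from Bernstein's inequality, a union bound, and the coupling in Step~2 of Section~\ref{sec:random}. Now add \eqref{eq:l1}.

For the second claim we use the certificate of Abbe, Bandeira and Hall \cite{abh}. Let $z\in\{\pm1\}^n$ encode the communities, and put $M=\diag(z\circ\hmu z)-\hmu$, so that $Mz=0$. By \eqref{eq:vertexblock}, $z_i(\hmu z)_i\ge n(p-q)/2-C\sqrt{d\log n}$. We also have $\|\hmu-P\|\le2\|L_{\hmu}-L_P\|\le C\sqrt{d\log n}$, and $P=-pI$ on $\{\one,z\}^\perp$. So $M$ is positive definite on $\{\one,z\}^\perp$. Every balanced sign vector $x\ne\pm z$ then satisfies $z^T\hmu z-x^T\hmu x=x^TMx>0$.
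\end{proof}

For the remaining results we let $n\to\infty$, and we assume, in addition to \eqref{eq:model}, that
\begin{equation}\label{eq:asymptotic}
\kappa\ \text{is fixed},\qquad \max_{i,j}p_{ij}\le1-1/\kappa,\qquad d/\log n\to\infty .
\end{equation}

\begin{corollary}\label{cor:frob}
Assume \eqref{eq:model} and \eqref{eq:asymptotic}. If $N=o(nd/\log^2n)$, then
\begin{equation}\label{eq:risk}
\|\hmu-P\|_F^2=\frac{1+o_P(1)}{N}\sum_{i\ne j}p_{ij}(1-p_{ij}).
\end{equation}
For any sequence $N=N(n)$, the ratio $\|\hmu-P\|_F/\|P\|_F$ tends to zero in probability if and only if $Nd/n\to\infty$.
\end{corollary}

\begin{proof}
In the first claim $N\le n^2$, so we may ignore the conditioning on connectivity. The mean of $\|\hP-P\|_F^2$ is then $N^{-1}\sum_{i\neq j}p_{ij}(1-p_{ij})$, which is of order $nd/N$. Since $\E(\hP_{ij}-p_{ij})^4\le3p_{ij}^2/N^2+p_{ij}/N^3$, its variance is at most $C(d^2/N^2+nd/N^3)$. Chebyshev's inequality gives \eqref{eq:risk} with $\hP$ in place of $\hmu$. By \eqref{eq:l2}, with high probability,
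\[
\|\hmu-\hP\|_F^2\le C(n\log n/N+\log^2n)=o(nd/N),
\]
and \eqref{eq:risk} follows.

Next, $\|P\|_F^2$ is of order $d^2$. For every $N$, \eqref{eq:l2} and \eqref{eq:Phat} give $\|\hmu-P\|_F^2\le C(nd/N+\log^2n)$ with high probability. This is $o(d^2)$ if $Nd/n\to\infty$. If instead $Nd/n$ is bounded along a subsequence, then \eqref{eq:risk} applies along it, and the ratio stays away from zero.
\end{proof}

\subsection{Sharpness of the bounds}

For $N=1$ we have $\hmu=\hP$. The next theorem shows that the first terms in \eqref{eq:l2} and \eqref{eq:l1} are attained for $N=2$, logarithm included. It also shows, on taking $p=1/2$, that the second terms cannot be lowered by more than a factor of order $\log n$.

\begin{theorem}\label{thm:sharp}
(i) Assume \eqref{eq:model} and \eqref{eq:asymptotic}, and let $N=2$. With probability tending to one,
\[
\max_i\|\hmu_i-\hP_i\|_2\ge c\sqrt{\log n},\qquad \max_i\|\hmu_i-\hP_i\|_1\ge c\sqrt{d\log n}.
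\]
(ii) Fix $n\ge3$ and $P=p(J-I)$ with $0<p<1$. Let $p'$ be the probability of an edge given that the network is connected. As $N\to\infty$, almost surely $\hP\to p'(J-I)$ and $\hmu\to w(J-I)$, where $p'-w\ge p'(1-p')/(2n)$.
\end{theorem}

The proof is in Section~\ref{sec:sharp}.

\section{Discussion of the results}\label{sec:discussion}

Our results support the recommendation in \cite{meyer24} to average networks with the resistance distance, and they extend it to sparse and inhomogeneous models. They also show how the identity $\hmu=P$ of that paper should be read. For cuts, for Laplacian eigenvalues and for the weight from a vertex to a large community, it holds asymptotically for every $N$ when $d/\log n\to\infty$. For individual weights, in mean square, it fails when $N$ is fixed. It holds precisely when the expected number of occurrences of a typical edge in the sample tends to infinity. In the range covered by \eqref{eq:risk}, the squared error of $\hmu$ is asymptotically the same as that of $\hP$.

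Several questions remain. We have not optimized the constants, so the conditions on $d$ and on $p-q$ do not locate sharp thresholds. Very narrow bottlenecks, for which $\kappa$ exceeds a small power of $d/\log n$, are not covered. We have not studied the minimizer over unweighted networks. Finally, Lemma~\ref{lem:global} can certify that a given network is the mean, but we give no bound on the time needed to find it.

\section{Additional proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:local}

In this proof the constants do not depend on $\omega$. We use the notation \eqref{eq:notation}, and we put $\Theta=Y-X_B$ and $V=W-B$. When $\omega$ is small, $n\ge m\ge\omega^{-4}$ is large and $\lambda_2(L_W)\ge1/(2K)$. By \eqref{eq:inverse}, each of $L_B,L_W,X_B,X$ dominates $c\Pi$ and has norm $\nm{\cdot}$ at most $C$. We have
\begin{equation}\label{eq:resolvent}
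X-X_B=\Delta+\Theta=-XL_VX_B,\qquad L_V=-L_W(\Delta+\Theta)L_B .
\end{equation}
In particular $\nm{\Delta+\Theta}\le Cu$ and $\nm{\Delta}\le C(u+\gamma)$.

\medskip\noindent{\bfseries Step 1: a competitor.}
Let $\Gamma=2K\gamma X_B+\Theta$ and $r_i=\Gamma_{ii}$. Since $(X_B)_{ii}\ge1/(2K)$, we have $r_i\ge0$. Lemma~\ref{lem:pendant}, applied to $B/(1-2K\gamma)$, gives a network $W'$ with $X_{W'}-Y=\Pi\diag(r)\Pi-\Gamma$. Then $\cR(X_{W'}-Y)_{ij}=2\Gamma_{ij}$ for $i\ne j$. As $W$ is a minimizer, $\Phi(\Delta)\le2n\,\nu(\Gamma)^2\le Cn\gamma^2/m$. By \eqref{eq:Phi},
\begin{equation}\label{eq:frob}
\|\Delta\|_F\le C\gamma\sqrt{n/m},\qquad \max_i|\Delta_{ii}|\le C\gamma .
\end{equation}
The diagonal of $L_V$ is $V\one$. So the second identity in \eqref{eq:resolvent}, with \eqref{eq:algebra}, gives
\begin{equation}\label{eq:degree}
\|V\one\|_\infty\le C(\gamma+u/m).
\end{equation}

\medskip\noindent{\bfseries Step 2: bounds on $s$, $\rho$ and $\zeta$.}
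Let $\bar\rho$ be the average of the nonnegative numbers $\rho_i$. Then $\bar\rho=2\tr\Delta$, so $\Delta_{ii}=(\rho_i-\bar\rho/2)/n$. We have
\[
s=-\frac1n\sum_i(X^2)_{ii}(\rho_i+2\Delta_{ii})-\frac2n\sum_{i\ne j}(X^2)_{ij}\Delta_{ij}.
\]
The first term is at most $-c\bar\rho+C\bar\rho/n\le0$. The second is at most $2\nu(X^2)\|\Delta\|_F/\sqrt n$. By \eqref{eq:frob},
\begin{equation}\label{eq:s}
0\le s\le C\gamma/m .
\end{equation}
Next, $\zeta_i=\sum_jX_{ij}^2\rho_j+2(X\Delta X)_{ii}$, and \eqref{eq:algebra} gives
\[
|(X\Delta X)_{ii}|\le C\|\rho\|_\infty/n+C(u+\gamma)/m .
\]
Choose $i$ with $\rho_i=\|\rho\|_\infty$. Since $X_{ii}\ge c$, $\rho\ge0$ and $\zeta_i\le s$, we get $\|\rho\|_\infty\le C(u+\gamma)/m$. It follows that $\|G\|\le C(u+\gamma)$, which is the first claim of the lemma. It also follows that $\tau:=\|\zeta\|_\infty\le C(u+\gamma)/m$.

\medskip\noindent{\bfseries Step 3: linearization.}
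Suppose, for a contradiction, that $\gamma<\omega^4u$. The bounds above and \eqref{eq:l1l2} become
\begin{equation}\label{eq:summary}
\|V\one\|_\infty\le C\omega^4u,\quad s\le\frac{C\omega^4u}{m},\quad \tau\le\frac{Cu}m,\quad \|V_i\|_2\le\frac u{\sqrt m},\quad \|V_i\|_1\le Cu .
\end{equation}
In particular $V$ and $|V|$ have operator norm at most $Cu$. Write
\[
Z=X\diag(\rho)X+2X(X-X_B-\Theta)X,\qquad X-X_B=X\big(V-\diag(V\one)\big)X_B .
\]
The terms that contain $\rho$, $\Theta$ or $V\one$ have norm at most $C\omega^4u$. Replacing $X$ by $X_B$ in the remaining term costs at most $Cu^2$. Therefore
\begin{equation}\label{eq:linear}
\nm{Z-2X_B^2VX_B^2}\le C\omega^4u .
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\max_i\|V_i\|_2\le C\omega u/\sqrt m .
\end{equation}
Given this, \eqref{eq:l1l2} and \eqref{eq:summary} yield $\|L_V\|\le2\max_i\|V_i\|_1\le C\omega u$. Hence $0<u\le C\omega u$, which is absurd for small $\omega$. It remains to prove \eqref{eq:goal}, and we distinguish two cases.

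\medskip\noindent{\bfseries Step 4: the case $m>\omega^2n$.}
By \eqref{eq:frob}, $\|\Delta\|\le C\omega^3u$. So \eqref{eq:resolvent} and \eqref{eq:summary} give $\|V\|\le C\omega^3u$. We have $X_B^2e_i=\alpha_ie_i+O(m^{-1/2})$, where $\alpha_i=(X_B^2)_{ii}\ge c$. By \eqref{eq:linear}, apart from its $i$th entry,
\[
Z_i=2\alpha_iX_B^2V_i+O(\omega^3u/\sqrt m).
\]
Since $V_{ii}=0$ and $\|\Pi V_i\|_2^2=\|V_i\|_2^2-(V\one)_i^2/n$, we obtain
\[
\sum_jV_{ij}Z_{ij}\ge c\|V_i\|_2^2-C\omega^3u^2/m .
\]
On the other hand, $V_{ij}\le0$ whenever $W_{ij}=0$. So \eqref{eq:kkt} gives
\[
\sum_jV_{ij}Z_{ij}\le\frac12\sum_jV_{ij}(\zeta_i+\zeta_j)\le\tau|(V\one)_i|+\|V_i\|_2\|\zeta\|_2 .
\]
From $\zeta_j\le s$ and $\sum_j\zeta_j=-ns$ we get $\|\zeta\|_1\le3ns$. Thus $\|\zeta\|_2^2\le3ns\tau\le C\omega^2u^2/m$. Combining these bounds,
\[
c\|V_i\|_2^2\le C\omega^3u^2/m+C\omega u\|V_i\|_2/\sqrt m,
\]
which implies \eqref{eq:goal}.

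\medskip\noindent{\bfseries Step 5: the case $m\le\omega^2n$.}
Call a vector $v$ \emph{flat} if $\|v\|_1\le C$ and $\|v\|_2\le C/\sqrt m$. The columns of $B$ are flat. By (B2), $Bv=O(\omega/\sqrt m)$ for flat $v$.

Let $D=\diag(B\one)$, whose diagonal entries $d_i$ lie in $[c,C]$. From $X_B(D-B)=\Pi$ we get $X_B=\Pi D^{-1}+X_BBD^{-1}$. Since $n^{-1/2}\le\omega/\sqrt m$, this gives first $X_Bv=D^{-1}v+O(\omega/\sqrt m)$ for flat $v$, and then $X_Be_i=d_i^{-1}(e_i+D^{-1}B_i)+O(\omega/\sqrt m)$. Therefore
\[
X_B^2e_i=d_i^{-2}e_i+y_i+O(\omega/\sqrt m),\qquad y_i=(d_i^{-2}D^{-1}+d_i^{-1}D^{-2})B_i ,
\]
and $0\le y_i\le CB_i$ entrywise. By \eqref{eq:summary}, the vectors $V_i/u$ and $Vy_i/u$ are flat. Hence
\[
X_B^2VX_B^2e_i=D^{-2}(d_i^{-2}V_i+Vy_i)+O(\omega u/\sqrt m).
\]

Let $\Xi$ denote a nonnegative matrix, which may change from line to line, whose rows have Euclidean norm at most $C\omega u/\sqrt m$. With $h_{ij}=d_i^2d_j^2/2\in[c,C]$, the last display and \eqref{eq:linear} give
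\begin{equation}\label{eq:entry}
|h_{ij}Z_{ij}-V_{ij}|\le C(B|V|)_{ij}+\Xi_{ij}\qquad(i\ne j).
\end{equation}

We first show that $B|V|$ can be absorbed into $\Xi$. If $V_{ij}>0$, then $W_{ij}>0$, so $Z_{ij}\le s$ by Lemma~\ref{lem:kkt}. If $V_{ij}<0$, then $B_{ij}\ge1/(Km)$ by (B3), so $Z_{ij}\ge-\tau\ge-K\tau mB_{ij}$. Thus, entrywise,
\[
|V|\le\min(|V|,Cs)+C\tau mB+CB|V|+\Xi .
\]
Row $i$ of the first term has squared norm at most $Cs\|V_i\|_1\le C\omega^4u^2/m$. Hence
\begin{equation}\label{eq:sub}
|V|\le C\tau mB+CB|V|+\Xi .
\end{equation}
Multiplying on the left by $B$ gives $B|V|\le C\tau mB^2+CB^2|V|+B\Xi$. The rows of $B^2$ are the vectors $BB_i=O(\omega/\sqrt m)$. Both $\tau m$ and the operator norm of $|V|$ are at most $Cu$, and the row sums of $B$ are at most $C$. So all three terms have the form $\Xi$. Now \eqref{eq:entry} and \eqref{eq:sub} read
\begin{equation}\label{eq:clean}
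|h_{ij}Z_{ij}-V_{ij}|\le\Xi_{ij}\quad(i\ne j),\qquad |V|\le C\tau mB+\Xi .
\end{equation}
To obtain \eqref{eq:goal} it is therefore enough to show that $\tau m\le C\omega u$.

If $\tau\le2s$, this follows from \eqref{eq:summary}. Otherwise, since $\zeta_j\le s$ for all $j$, there is a vertex $i$ with $\zeta_i=-\tau$, and $(\zeta_i+\zeta_j)/2\le-\tau/4$ for every $j$. If $W_{ij}>0$, then \eqref{eq:kkt} and \eqref{eq:clean} give $V_{ij}\le\Xi_{ij}-c\tau$. If $W_{ij}=0<B_{ij}$, then $V_{ij}\le-1/(Km)\le-\tau$, because $\tau m\le C\omega^4$. Writing $S$ for the support of $B_i$, we have shown that
\[
V_{ij}\le\Xi_{ij}-c\tau\quad(j\in S),\qquad V_{ij}\le\max(\Xi_{ij}-c\tau,0)\le\frac{\Xi_{ij}^2}{c\tau}\quad(j\notin S).
\]
Also $cm\le d_i^2/\|B_i\|_2^2\le|S|\le K^2m$. Summing over $j$ gives
\[
-C\omega^4u\le(V\one)_i\le-c\tau m+C\omega u+\frac{C\omega^2u^2}{\tau m}.
\]
This forces $\tau m\le C\omega u$, and completes the proof. \qed

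\subsection{Proof of Lemma~\ref{lem:random}}\label{sec:random}

We use four known inequalities.
\begin{enumerate}
\item[(F1)] If $S$ is a sum of independent centred variables bounded by one, with variance at most $\kappa d$, then Bernstein's inequality gives $\pr(|S|>t)\le2e^{-t^2/(3\kappa d)}$ for $0\le t\le d$. Hence $\E\exp(\min(S^2,d^2)/(Cd))\le3/2$.

\item[(F2)] If $n\max p_{ij}\le\kappa d$ and $\kappa d\ge\log n$, then for each $r>0$ we have $\|A-P\|\le C_r\sqrt{\kappa d}$ with probability at least $1-n^{-r}$, where $C_r$ depends only on $r$ \cite[Theorem~5.2]{lei}.

\item[(F3)] A convex $1$-Lipschitz function $f$ of independent variables with values in $[0,1]$ satisfies $\pr(f>\E f+t)\le e^{-t^2/2}$ \cite[Theorem~6.10]{blm}.

\item[(F4)] Independent centred bounded random vectors $\xi_1,\dots,\xi_N$ in a Euclidean space satisfy, for $\lambda>0$,
\[
\pr\Big(\Big\|\sum_k\xi_k\Big\|_2\ge t\Big)\le2e^{-\lambda t}\prod_k\E\big(e^{\lambda\|\xi_k\|_2}-\lambda\|\xi_k\|_2\big)
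\]
\cite[Theorem~3.1]{pinelis}. If $\E\exp(\|\xi_k\|_2^2/b^2)\le2$, then each factor is at most $e^{\lambda^2b^2}$. To see this, use $e^x-x\le e^{x^2}$ and Jensen's inequality when $\lambda b\le1$, and $\lambda x\le\lambda^2b^2/4+x^2/b^2$ otherwise. The probability is then at most $2e^{-t^2/(4Nb^2)}$.
\end{enumerate}

\noindent{\bfseries Step 1: a single network.}
Let $A\sim\cG(n,P)$, and put $\delta=(A-P)\one$. Let $\cE$ be the event that
\begin{equation}\label{eq:good}
\|A-P\|\le C\sqrt d,\qquad \|\delta\|_\infty\le C\sigma d,\qquad \max_i\sum_j(a_{ij}-p_{ij})^2\delta_j^2\le Cd^2 .
\end{equation}
We claim that $\pr(\cE^c)\le n^{-30}$. The first two bounds follow from (F2) and (F1). For the third, note that $\sum_jp_{ij}^2\delta_j^2\le(\kappa d/n)^2\,n\|A-P\|^2\le Cd^2$. It remains to bound $\sum_{j\in T}\delta_j^2$, where $T$ is the neighbourhood of $i$.

Condition on $T$. By the second bound we may assume that $|T|\le2\kappa d$. For $j\in T$ write $\delta_j=\delta'_j+\delta''_j$, where $\delta'_j$ collects the pairs $\{j,l\}$ with $l\in T\cup\{i\}$. Then $\sum_{j\in T}(\delta'_j)^2\le(|T|+1)\|A-P\|^2\le Cd^2$. The variables $\delta''_j$, $j\in T$, are independent. By (F1) and Markov's inequality, outside an event of probability $n^{-33}$ they are all at most $d$ in modulus, and $\sum_{j\in T}(\delta''_j)^2\le Cd(|T|+\log n)\le Cd^2$. A union bound over $i$ proves the claim.

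In the rest of this proof we write
\[
L_0=L_P/d,\quad X_0=L_0^\dagger,\quad E=(L_A-L_P)/d,\quad X=(L_A/d)^\dagger,\quad Q=EXE .
\]
By \eqref{eq:inverse}, $\nu(L_0)$ and $\nu(X_0)$ are at most $C/\sqrt n$. On $\cE$ we have $\|E\|\le C\sigma\le1/2$. So on $\cE$ the network is connected, $\|X\|\le2$, $\|Q\|\le C\sigma^2$, and $\nu(E)+\nu(X)\le C/\sqrt d$. For every connected network,
\begin{equation}\label{eq:second}
X=X_0-X_0EX_0+X_0QX_0 .
\end{equation}

\medskip\noindent{\bfseries Step 2: a coupling, and the proof of \eqref{eq:Phat}.}
A finite resistance in an unweighted network is at most $n$. Taking traces on each component gives $\|L_A^\dagger\|\le n^2$. So we always have $\|X\|\le n^3$, $\|E\|\le n$ and $\|Q\|\le n^5$.

By rejection sampling, we can couple our sample with an unconditioned sample and with a sample conditioned on $\cE$, so that at each index all three agree with probability at least $1-n^{-30}$. By Markov's inequality, with probability at least $1-n^{-10}$ they disagree on at most a fraction $n^{-20}$ of the indices. The sample averages of $A$, $L_A$, $E$ and $Q$ then differ by at most $2n^{-15}$ in operator norm. This is negligible in all our bounds, so we may estimate each average under any of the three laws.

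The first two bounds in \eqref{eq:Phat} follow by averaging \eqref{eq:good}. For the third, use the unconditioned sample. The function $\sqrt N\|\hP_i-P_i\|_2$ of the edge indicators is convex and $1$-Lipschitz, and its mean is at most $\sqrt{\kappa d}$. Apply (F3) with $t=\sqrt d$, and take a union bound over $i$.

\medskip\noindent{\bfseries Step 3: the fluctuations of $Q$.}
Work on $\cE$ and fix $i$. Put $\eps=\delta/d$ and $g=(A_i-P_i)/d$. By \eqref{eq:good},
\[
\|g\|_2\le C/\sqrt d,\qquad \|\eps\circ g\|_2\le C/d,\qquad \|\eps\|_2\le C\sqrt{n/d},\qquad\|\eps\|_\infty\le1 .
\]
Let $D=\diag(A\one)/d\succeq cI$. Since $(D-A/d)X=\Pi$,
\[
DXg=g+\frac{(A-P)Xg}{d}+\Big(\frac{PXg}d-\frac{Jg}n\Big).
\]
The second term is $O(1/d)$, and the entries of the third are at most $C/\sqrt{nd}$ in modulus. Hence $\|\eps\circ Xg\|_2\le C/d$, and
\begin{equation}\label{eq:EXg}
EXg=\eps\circ Xg-(A-P)Xg/d=O(1/d).
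\end{equation}

Let $\xi$ be the column $Q_i$ with its $i$th entry deleted. We have $Q_i=\eps_iEXe_i-EXg$, and $\nu(EX)\le C/\sqrt d$ by \eqref{eq:leibniz}. Therefore
\[
\|\xi\|_2\le\frac Cd\Big(1+\frac{|\delta_i|}{\sqrt d}\Big).
\]
Let $\E'$ denote expectation given $\cE$. By (F1), $\E'\exp(\|\xi-\E'\xi\|_2^2/b^2)\le2$ with $b=C/d$. Let $\hQ$ be the average of $Q$ over the sample conditioned on $\cE$. By (F4) and a union bound over $i$, with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:fluct}
\nu(\hQ-\E'Q)\le\frac Cd\sqrt{\frac{\log n}N}=\frac{C\sigma}{\sqrt{Nd}} .
\end{equation}

\medskip\noindent{\bfseries Step 4: the mean of $Q$.}
Put $M=\E'X-X_0$. By \eqref{eq:second},
\begin{equation}\label{eq:MQ}
\E'Q=L_0ML_0+\E'E,\qquad \|\E'E\|\le n^{-20},\qquad \|M\|\le C\sigma^2 .
\end{equation}
On $\cE$ we have $(L_0+E)X=\Pi=L_0X_0$, and so $L_0M=-\E'(EX)$. Fix $i$ and $j$, and write
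\[
(EX)_{ij}=\frac1d\sum_{l\ne i}(a_{il}-p_{il})f_l,\qquad f_l=(e_i-e_l)^TXe_j .
\]
Let $X'$ and $f'_l$ be the values of $X$ and $f_l$ after $a_{il}$ is flipped. By independence,
\[
|\E[(a_{il}-p_{il})f_l]|\le p_{il}\,\E|f_l'-f_l| .
\]
On $\cE$, the flipped network is connected and $\|X'\|\le4$, because $L_A/d$ changes by $2/d\le1/4$ in norm. Also $X'-X=\pm d^{-1}X'(e_i-e_l)(e_i-e_l)^TX$. Thus $|f'_l-f_l|\le8|f_l|/d$ on $\cE$. Using the crude bounds of Step~2 on $\cE^c$, we obtain
\begin{equation}\label{eq:parts}
|(L_0M)_{ij}|\le\frac Cd\,\E'\Big(|X_{ij}|+\frac1n\sum_l|X_{lj}|\Big)+n^{-20}.
\end{equation}

To remove the absolute values we use the heat kernel. On $\cE$, we have $X=\int_0^\infty(e^{-tL_A/d}-J/n)\,dt$. The integrand has entries at least $-1/n$, and norm at most $e^{-t/2}$. Splitting the integral at $t=2\log n$ shows that $X_{lj}\ge-4(\log n)/n$. Hence $|X_{lj}|\le X_{lj}+8(\log n)/n$, and $\sum_l|X_{lj}|\le8\log n$ because $X\one=0$. Now \eqref{eq:parts} gives
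\[
|(L_0M)_{ij}|\le\frac Cd\Big(|(X_0)_{ij}|+|M_{ij}|+\frac{\log n}n\Big),\qquad\text{so}\qquad \nu(L_0M)\le\frac Cd\,\nu(M)+\frac{C\sigma^2}{\sqrt n}.
\]
Apply \eqref{eq:leibniz} to $M=X_0(L_0M)$. We get $\nu(M)\le C\nu(M)/d+C\sigma^2/\sqrt n$, and so $\nu(M)\le C\sigma^2/\sqrt n$. By \eqref{eq:MQ},
\begin{equation}\label{eq:bias}
\nu(\E'Q)\le C\sigma^2/\sqrt n .
\end{equation}

\medskip\noindent{\bfseries Step 5: the proof of \eqref{eq:gamma}.}
We return to the connected sample, and we now write $\hE=L_B-L_0$ and $\hQ$ for the averages of $E$ and $Q$ over it. Average \eqref{eq:second}, and subtract the same identity for the network $\hP$. The linear terms cancel, and
\[
Y-X_B=X_0\big(\hQ-\hE X_B\hE\big)X_0 .
\]
By Step~2, \eqref{eq:fluct}, \eqref{eq:bias} and the bound $\|Q\|\le C\sigma^2$ on $\cE$, the norm $\nm{\hQ}$ is bounded by the right side of \eqref{eq:gamma}. By \eqref{eq:Phat} and \eqref{eq:inverse}, we have $\|\hE\|\le C\sigma$, $\nu(\hE)\le C/\sqrt{Nd}+n^{-10}$ and $\nm{X_B}\le C$. So \eqref{eq:leibniz} gives the same bound for $\nm{\hE X_B\hE}$. Since $\nm{X_0}\le C$, this proves \eqref{eq:gamma}. \qed

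\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

\noindent{\bfseries Part (i).}
We apply Theorem~\ref{thm:stab} at a network that approximates the mean better than $\hP$ does. Keep $B$, $Y$ and $m$ from Lemma~\ref{lem:random}, so that $d\le m\le2d$. Put
\[
U=\frac{A^{(1)}-A^{(2)}}{2d},\qquad \eps=U\one,\qquad x_i=(X_B)_{ii},\qquad \theta=\sigma^2+d^{-1/2}=o(\sigma).
\]
With probability tending to one, for all $i$, the vector $U_i$ has between $cd$ and $Cd$ nonzero entries, $x_i\in[c,C]$, and
\[
\|U\|\le C/\sqrt d,\qquad\|\eps\|_\infty\le C\sigma,\qquad\|\eps\circ U_i\|_2\le C/d .
\]
The count of nonzero entries follows from Bernstein's inequality. The last bound follows from Step~1 of Section~\ref{sec:random}, which applies equally when $T$ is the neighbourhood of $i$ in the other network.

The two scaled Laplacians are $L_B\pm L_U$. The mean of their pseudoinverses is $Y=H^\dagger$, where $H=L_B-L_UX_BL_U$. The computation that led to \eqref{eq:EXg}, with $\hP$ in place of $A$, gives $\|\eps\circ X_BU_i\|_2\le C/d$, and so $L_UX_BU_i=O(1/d)$. Also $X_Be_i=x_ie_i+O(d^{-1/2})$ and $L_Ue_i=\eps_ie_i-U_i$. Hence, apart from its $i$th entry,
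\[
H_i=-B_i+\eps_ix_iU_i+O(\theta/\sqrt d).
\]

Define $B'_{ij}=B_{ij}-(\eps_ix_i+\eps_jx_j)U_{ij}$. Since $|U|\le B$, each entry of $B'$ is within a factor $1\pm C\sigma$ of that of $B$. Moreover $\|B'-B\|\le C\sigma/\sqrt d$. So for large $n$ the network $B'$ is admissible, with $K\le C$. By the Cauchy--Schwarz inequality, the row sums of $B'-B$ are at most $C\theta$ in modulus. Thus $\|L_{B'}-L_B\|\le C\theta$, while $\|H-L_B\|\le C\sigma^2$. With the last display this gives $\nm{H-L_{B'}}\le C\theta$, and therefore $\nm{Y-X_{B'}}\le C\theta$. Theorem~\ref{thm:stab} now gives
\[
(\hmu_i-\hP_i)/d=-\eps_ix_iU_i+v_i,\qquad \sqrt d\,\|v_i\|_2+\|v_i\|_1\le C\theta .
\]
Since $\|U_i\|_2\ge c/\sqrt d$ and $\|U_i\|_1\ge c$, it is enough to show that $\max_i|\eps_i|\ge c\sigma$ with probability tending to one.

We use Kolmogorov's lower exponential bound \cite[Theorem~5.2.2]{stout}. It says that a sum of independent centred variables bounded by one, with variance $v$, exceeds $t\sqrt v$ with probability at least $e^{-t^2}$, provided $t$ is large and $t/\sqrt v$ is small. Fix a set $S$ of $\lfloor\sqrt n\rfloor$ vertices. For the unconditioned sample, reveal the edges inside $S$. The remaining parts of the sums $2d\eps_i$, $i\in S$, are independent and symmetric, and each has variance at least $cd$. With $t=\frac12\sqrt{\log n}$, each $i\in S$ satisfies $|\eps_i|\ge c\sigma$ with conditional probability at least $n^{-1/4}$, independently of the others. The probability that no vertex of $S$ does so tends to zero.

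\medskip\noindent{\bfseries Part (ii).}
Here all expectations are conditional on connectivity. By symmetry, $\E X_A=\Pi/(nw)$ for some $w>0$. This is the pseudoinverse of the Laplacian of $w(J-I)$, and all the weights of that network are positive. By the law of large numbers, for large $N$ the matrix $\overline X$ is of the form $X_W$ with $W\in\cW$. Thus $\hmu\to w(J-I)$ and $\hP\to p'(J-I)$ almost surely.

Let $a=np'$. Each nonzero eigenvalue $\lambda_j$ of $L_A$ is at most $n$, so
\[
\frac1{\lambda_j}\ge\frac1a-\frac{\lambda_j-a}{a^2}+\frac{(\lambda_j-a)^2}{na^2}.
\]
We have $\E\sum_{j\ge2}(\lambda_j-a)=0$, and $\E\sum_{j\ge2}(\lambda_j-a)^2=\E\|L_A-a\Pi\|_F^2\ge n(n-1)p'(1-p')$. Summing over $j\ge2$ and taking expectations gives
\[
\frac1w\ge\frac1{p'}\Big(1+\frac{1-p'}n\Big),
\]
and hence $p'-w\ge p'(1-p')/(2n)$. A finer asymptotic expansion of $\E\tr X_A$ is given in \cite{boumal}. \qed

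\begin{thebibliography}{99}

\bibitem{abh} E.~Abbe, A.~S. Bandeira and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62 (2016), 471--487.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{boumal} N.~Boumal and X.~Cheng. Concentration of the Kirchhoff index for Erd\H{o}s--R\'enyi graphs. arXiv:1307.6398.

\bibitem{dorfler} F.~D\"orfler and F.~Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Trans. Circuits Syst. I} 60 (2013), 150--163.

\bibitem{federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.

\bibitem{feng} Q.~Feng, Z.~Tang and Z.~Hu. Limit laws for the distance to Fr\'echet means of random graphs. arXiv:2603.28212.

\bibitem{ferguson} D.~Ferguson and F.~G. Meyer. Theoretical analysis and computation of the sample Fr\'echet mean for sets of large graphs based on spectral information. arXiv:2201.05923.

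\bibitem{hoskins} J.~G. Hoskins, C.~Musco, C.~Musco and C.~E. Tsourakakis. Learning networks from random walk-based node similarities. arXiv:1801.07386.

\bibitem{lei} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43 (2015), 215--237.

\bibitem{luxburg} U.~von Luxburg, A.~Radl and M.~Hein. Hitting and commute times in large random neighborhood graphs. \emph{J. Mach. Learn. Res.} 15 (2014), 1751--1798.

\bibitem{mercado} P.~Mercado, F.~Tudisco and M.~Hein. Spectral clustering of signed graphs via matrix power means. arXiv:1905.06230.

\bibitem{meyer22} F.~G. Meyer. Sharp threshold for the Fr\'echet mean (or median) of inhomogeneous Erd\H{o}s--R\'enyi random graphs. arXiv:2201.11954.

\bibitem{meyer24} F.~G. Meyer. When does the mean network capture the topology of a sample of networks? arXiv:2408.03461.

\bibitem{meyer25} F.~G. Meyer. The spectral barycentre of a set of graphs with community structure. arXiv:2502.00038.

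\bibitem{monnig} N.~D. Monnig and F.~G. Meyer. The resistance perturbation distance: a metric for the analysis of dynamic networks. \emph{Discrete Appl. Math.} 236 (2018), 347--386.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{stout} W.~F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.

\bibitem{sylvester} J.~Sylvester. Random walk hitting times and effective resistance in sparsely connected Erd\H{o}s--R\'enyi random graphs. arXiv:1612.00731.

\end{thebibliography}

\end{document}
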